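# LA-LARAC: A Simple Approach to the Lagrangian Relaxation of the Constrained Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $n$ nodes and $m$ links, each link carrying a cost and $k$ delays, all non-negative integers. The CSP($k$) problem is to find a cheapest $s$-$t$ path that respects a bound on each delay. For feasible instances with $k=1$, Xiao, Thulasiraman and Xue showed by parametric search that the Lagrangian dual can be solved in $O((m+n\log n)^2)$ time, with arithmetic operations at unit cost. We give an elementary proof without parametric search. We add a look-ahead step to the classical LARAC iteration and show that it then stops after at most $8m+7$ ordinary shortest path computations, however ties are broken. This gives the bound $O(m(m+n\log n))$. We also give a short proof of their theorem that, for arbitrary $k$ and under their parity normalization of the delays, coordinate ascent converges to a coordinatewise optimal multiplier.

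## 1 Introduction

Routing with Quality of Service guarantees calls for paths that are cheap and also meet a deadline. This is the Constrained Shortest Path (CSP) problem, written CSP($k$) when there are $k$ additive constraints. Since it is NP-hard even for $k=1$ [4], one often solves its Lagrangian dual, which gives a lower bound on the optimal cost and supplies candidate paths.

For $k=1$ the dual asks for the highest point of a lower envelope of lines, one line for each path. Handler and Zang [5] keep one rising and one falling line, compute a shortest path where the two cross, and replace one of them. Jüttner et al. [7] found the same method independently and named it LARAC. Mehlhorn and Ziegelmann [9] proved it polynomial, and Jüttner [6] proved it strongly polynomial.

Xiao, Thulasiraman and Xue [12] obtained the time bound $O((m+n\log n)^2)$ using Megiddo's parametric search [8], which remains a standard tool for such duals (see, e.g., [1]). Their proof executes Dijkstra's algorithm on lexicographic labels that contain the unknown optimal multiplier. Each comparison is settled by a three-way test, which uses two further lexicographic shortest path computations and rests on two lemmas from [7]. A second symbolic execution is needed to recover the multiplier. For arbitrary $k$ they use this procedure inside a coordinate ascent method, GEN-LARAC, and prove that the ascent converges.

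In this paper we prove both results by short direct arguments. For the time bound we need no symbolic execution, comparison test or tie-breaking rule. We add one shortest path computation to each LARAC iteration, so that a simple potential is halved. It follows that each discarded path has a link that will soon never be used again on the same side of the optimum, and hence there are $O(m)$ iterations. The only outside result we use is that a shortest path under non-negative lengths can be found in $O(m+n\log n)$ time [3].

The closest earlier work is that of Dadush, Koh, Natura and Végh [2], which builds on Radzik's analysis of the discrete Newton method [10]. The look-ahead step is theirs, and so is the observation that it halves either a slope or the distance to the solution. They derive $O(m\log m)$ iterations for linear fractional combinatorial optimization. Using a subpath monotonicity property, they also derive $O(m)$ iterations for path problems arising from systems with two variables per inequality. Their method seeks a root, so its target level is known. We adapt it to an unknown maximum by letting the opposite line supply the level, and we count iterations by a direct covering argument.

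Sect. 2 defines the problem. Sect. 3 presents the algorithm, called LA-LARAC, and proves the time bound. Sect. 4 proves convergence for arbitrary $k$, and Sect. 5 concludes.

## 2 Problem Definition and Preliminaries

Let $G(N,E)$ be a directed graph with $n$ nodes and $m$ links. Link $(u,v)$ has a cost $c_{uv}$ and delays $w^1_{uv},\dots,w^k_{uv}$, all non-negative integers. Let $P_{st}$ be the set of simple $s$-$t$ paths. Write $c(p)$ and $d_i(p)$ for the total cost and the total $i$th delay of a path $p$. Given integer bounds $r_1,\dots,r_k$, the path $p$ is *feasible* if $d_i(p)\le r_i$ for all $i$.

We adopt the two conventions of [12]. First, a feasible path exists, and we fix one and call it $f$. Second, every link delay has been doubled and every $r_i$ replaced by $2r_i+1$. This preserves the set of feasible paths and makes each $d_i(p)-r_i$ an odd integer.

For $\Lambda=(\lambda_1,\dots,\lambda_k)\ge 0$, the Lagrangian function is
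$$L(\Lambda)=\min_{p\in P_{st}}\Big\{c(p)+\sum_{i=1}^k\lambda_i\,(d_i(p)-r_i)\Big\}. \tag{1}$$
The problem DUAL-RELAX-CSP($k$) is to maximize $L(\Lambda)$ over $\Lambda\ge0$. The function $L$ is continuous, concave and piecewise linear. Taking $p=f$ in (1) shows that $L\le c(f)$ and that $L(\Lambda)\to-\infty$ as $|\Lambda|_1\to\infty$. So the maximum is attained.

Until Sect. 4 we take $k=1$ and drop the index $i$. The *slope* and the *line* of a path $p$ are
$$g(p)=d(p)-r\neq 0\qquad\text{and}\qquad \ell_p(\lambda)=c(p)+\lambda g(p).$$
For $\lambda\ge0$, let $SP(\lambda)$ be any shortest $s$-$t$ path under the lengths $c_{uv}+\lambda w_{uv}$. Thus $\ell_p\ge L$ for every path $p$, and $\ell_p(\lambda)=L(\lambda)$ for $p=SP(\lambda)$.

For the analysis only, fix a maximizer $\lambda^*$ of $L$ and put $L^*=L(\lambda^*)$. The *excess* of a path $p$ is
$$\rho(p)=\ell_p(\lambda^*)-L^*.$$
We need two standard facts.

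**Lemma 1.** *Let $p=SP(\lambda)$. If $g(p)>0$ then $\lambda\le\lambda^*$, and if $g(p)<0$ then $\lambda\ge\lambda^*$.*

*Proof.* We have $g(p)(\lambda^*-\lambda)=\ell_p(\lambda^*)-\ell_p(\lambda)\ge L^*-L(\lambda)\ge0$. □

**Lemma 2.** *There are link weights $\rho_{uv}\ge0$ such that $\rho(p)=\sum_{(u,v)\in p}\rho_{uv}$ for all $p\in P_{st}$.*

*Proof.* Ignore the nodes that cannot be reached from $s$. Let $\pi(v)$ be the distance from $s$ to $v$ under the lengths $c_{uv}+\lambda^*w_{uv}$, and put
$$\rho_{uv}=\pi(u)+c_{uv}+\lambda^*w_{uv}-\pi(v)\ge0.$$
Along $p$ these weights add up to $c(p)+\lambda^*d(p)-\pi(t)=\rho(p)$. □

The following is Theorem 1 of [12], in a slightly stronger form. As there, arithmetic operations and comparisons take unit time.

**Theorem 1.** *For a feasible instance, DUAL-RELAX-CSP(1) can be solved exactly with at most $8m+7$ shortest path computations. The running time is $O(m(m+n\log n))$, and in particular $O((m+n\log n)^2)$.*

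## 3 LA-LARAC for the CSP(1) Problem

### 3.1 LA-LARAC: A Look-Ahead Method

Like LARAC, the algorithm keeps a path $p$ with a rising line and a path $q$ with a falling line, and evaluates $L$ at the point $x$ where the two lines cross. If the new line rises, $p$ is to be replaced. The algorithm first tries the point $2x-a$, where $a$ is the previous crossing point on that side. It uses the path found there if its line still rises. A falling line is treated symmetrically.

---

**Algorithm 1** LA-LARAC

**Step 1:** {Initialization}

- $a\leftarrow0$; $p\leftarrow SP(a)$; if $g(p)<0$ then return $0$.
- $b\leftarrow 1+\sum_{(u,v)\in E}c_{uv}$; $q\leftarrow SP(b)$.

**Step 2:** {Crossing point of $\ell_p$ and $\ell_q$}

- $x\leftarrow (c(q)-c(p))/(d(p)-d(q))$.
- Compute $SP(x)$, and with it $L(x)$. If $L(x)=\ell_p(x)$ then return $x$.

**Step 3:** {Left iteration} If $g(SP(x))>0$:

- $y\leftarrow 2x-a$; $a\leftarrow x$.
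- If $g(SP(y))>0$ then $p\leftarrow SP(y)$, else $p\leftarrow SP(x)$.
- Go to Step 2.

**Step 4:** {Right iteration} Otherwise:

- $y\leftarrow 2x-b$; $b\leftarrow x$.
- If $y\ge0$ and $g(SP(y))<0$ then $q\leftarrow SP(y)$, else $q\leftarrow SP(x)$.
- Go to Step 2.

---

Each of $SP(x)$ and $SP(y)$ is computed at most once per iteration. Throughout, $\alpha$ and $\beta$ denote the multipliers at which the current paths $p$ and $q$ were computed.

### 3.2 Verification of Optimality

**Lemma 3.** *In every execution of Step 2 we have $g(p)>0>g(q)$ and*
$$0\le a\le\alpha\le x\le\beta\le b,\qquad L^*\le\ell_p(x)=\ell_q(x). \tag{2}$$
*Any multiplier returned by the algorithm maximizes $L$.*

*Proof.* For the initial $q$ we have
$$b\,d(q)\le c(f)+b\,d(f)<b\,(d(f)+1).$$
So $d(q)\le d(f)$ and $g(q)<0$. The initial $p$ has $g(p)>0$, and all updates preserve these signs.

The increasing function $\ell_p-\ell_q$ is at most $0$ at $\alpha$ and at least $0$ at $\beta$. Hence $\alpha\le x\le\beta$. The inequalities $0\le a\le\alpha$ hold initially. They persist because a left iteration sets $a$ to $x$, and sets $\alpha$ to $x$ or to $y\ge x$. Likewise $\beta\le b$.

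Finally, $L\le\min\{\ell_p,\ell_q\}$, and this minimum is largest at $x$. This proves (2) and shows that a multiplier returned in Step 2 is optimal. If Step 1 returns $0$, then $\lambda^*=0$ by Lemma 1. □

### 3.3 Analysis of the Algorithm

**Lemma 4.** *Let $\Phi=g(p)(\lambda^*-a)$ at the start of a left iteration, and let $\Phi'$ be the same quantity at its end. Then $\Phi>0$ and*
$$\Phi'\le\rho(p)\le\Phi,\qquad \Phi'\le\Phi/2, \tag{3}$$
*where $p$ is the path held at the start. The same holds for a right iteration, with $q$ and $b$ in place of $p$ and $a$.*

*Proof.* Let $a,\alpha,p$ denote the values at the start. Let $g=g(p)$, and let $g'$ be the slope of the new path $p'$, so that $\Phi'=g'(\lambda^*-x)$.

Since Step 2 did not return, $x\ne\alpha$. By (2) and Lemma 1,
$$a\le\alpha<x\le\lambda^*.$$
In particular $\Phi>0$. Also $0<g'\le g$, because $\ell_{p'}-\ell_p$ is at least $0$ at $\alpha$ and at most $0$ at one of the larger points $x,y$.

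By (2) we have $\ell_p(a)\le \ell_p(\alpha)=L(\alpha)\le L^*\le\ell_p(x)$. Subtracting from $\ell_p(\lambda^*)$ gives
$$\Phi=g(\lambda^*-a)\ \ge\ \rho(p)\ \ge\ g(\lambda^*-x)\ \ge\ \Phi'.$$

Neither factor of $\Phi$ increases, so it remains to show that one of them is halved.

*Case 1:* $g(SP(y))<0$. By Lemma 1, $\lambda^*\le y=2x-a$. Equivalently, $\lambda^*-x\le(\lambda^*-a)/2$.

*Case 2:* $g(SP(y))>0$. Then $p'=SP(y)$, and
$$g'(y-\alpha)=L(y)-\ell_{p'}(\alpha)\le L^*-L(\alpha)\le\ell_p(x)-\ell_p(\alpha)=g(x-\alpha).$$
Since $y-\alpha\ge2(x-\alpha)>0$, we get $g'\le g/2$.

For a right iteration, reflect the $\lambda$-axis. The only additional possibility is $y<0$. Then $y\le\lambda^*$, which is the inequality needed in the reflected Case 1. □

*Proof of Theorem 1.* Suppose that at least $K$ left iterations occur. For $1\le i\le K$, let $p_i$ and $\Phi_i$ be the values of $p$ and $\Phi$ at the start of the $i$th one. Right iterations change neither $a$ nor $p$. So for every $i<K$, Lemma 4 and a finite geometric sum give
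$$\rho(p_i)\ \ge\ \Phi_{i+1}\ >\ \sum_{j=i+2}^{K}\Phi_j\ \ge\ \sum_{j=i+2}^{K}\rho(p_j). \tag{4}$$

By Lemma 2, the excess is a sum of non-negative link weights. Thus (4) shows that $p_{i+2},\dots,p_K$ cannot cover all the links of $p_i$. Charge $i$ to an uncovered link. The last of $p_1,\dots,p_K$ to contain this link is $p_i$ or $p_{i+1}$, so no link is charged more than twice. Hence $K\le2m+1$.

The same bound holds for right iterations. The algorithm therefore stops, and its answer is optimal by Lemma 3. It uses at most two shortest path computations in Step 1, two in each of at most $4m+2$ iterations, and one in the final execution of Step 2. The total is at most $8m+7$. Each computation, together with the accompanying arithmetic, takes $O(m+n\log n)$ time [3]. □

*Remark.* The numbers stay small. Each of $a,b,x$ is an initial value or the crossing point of two path lines. So every multiplier used is a ratio of integers with $O(\log(mW))$ bits, where $W\ge2$ bounds the input numbers.

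## 4 GEN-LARAC for the CSP($k$) Problem

The coordinate ascent loop of GEN-LARAC [12] starts from some $\Lambda^0\ge0$ and visits the coordinates cyclically. At coordinate $i$ it replaces $\lambda_i$ by the value $\xi\ge0$ that maximizes $L(\Lambda[i,\xi])$, where $\Lambda[i,\xi]$ is $\Lambda$ with its $i$th entry set to $\xi$. It halts when a whole pass changes nothing. Each visit is a one-constraint problem with link costs $c_{uv}+\sum_{j\ne i}\lambda_jw^j_{uv}$. Algorithm 1 solves it, since the proof of Theorem 1 did not use the integrality of the costs.

A multiplier $\Lambda\ge0$ is *pseudo optimal* if no change of a single coordinate improves it, that is,
$$L(\Lambda)\ge L(\Lambda[i,\xi])\qquad\text{for all } i \text{ and all }\xi\ge0.$$
The next statement is the convergence theorem (Theorem 4) of [12].

**Theorem 2.** *For a feasible instance normalized as in Sect. 2, the coordinate ascent loop either halts at a pseudo optimal multiplier or converges to one.*

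*Proof.* If the loop halts, its last multiplier is pseudo optimal by definition. Otherwise let $\Lambda^j$ be the multiplier after the $j$th visit.

Along any one coordinate, $L$ is concave and piecewise linear with odd integer slopes. Its slope is therefore at least $1$ to the left of the maximizer and at most $-1$ to the right. So a move to the maximizer gains at least the distance moved:
$$|\Lambda^{j+1}-\Lambda^j|_1\le L(\Lambda^{j+1})-L(\Lambda^j). \tag{5}$$
Summing (5) bounds the total distance travelled by $c(f)-L(\Lambda^0)$. Hence $\Lambda^j$ converges to some $\bar\Lambda\ge0$.

Fix $i$ and $\xi\ge0$. The inequality $L(\Lambda^j)\ge L(\Lambda^j[i,\xi])$ holds after every visit to coordinate $i$, and so for infinitely many $j$. By continuity, $L(\bar\Lambda)\ge L(\bar\Lambda[i,\xi])$. □

Inequality (5) is due to [12, Lemma 8], and here it is read off directly from the slopes. The final limit argument is a familiar one for coordinate methods (see, e.g., [11]). It replaces the description of pseudo optimality by pairs of paths and the perturbation estimates for sets of minimal paths used in [12]. It also covers limits with some $\bar\lambda_i=0$ without a separate case.

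## 5 Summary and Conclusion

We have proved the time bound and the convergence theorem of [12] from first principles. For one constraint, a look-ahead step halves a potential, and the non-negativity of reduced costs turns this into a bound of $8m+7$ shortest path computations. The shortest path routine is used only through its output, so any exact routine may be substituted. The bound relies on the look-ahead step, and we do not claim it for unmodified LARAC. For several constraints, convergence to a pseudo optimal multiplier follows from the odd slopes and the continuity of the Lagrangian function.
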